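# On the Inner Product of Computational Santha-Vazirani Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *computational strong Santha-Vazirani source*, no efficient algorithm predicts a bit from all the other bits with odds better than $e^\varepsilon$. Haitner, Mazor, Silbak and Tsfadia [STOC '22] showed that the integer inner product condenses two independent information-theoretic sources of this kind. They left the computational case open, even for efficiently samplable sources.

We settle this question. For independent $n$-bit sources that resist polynomial-size predictors, the inner product has min-entropy at least $\log(\sqrt n/(80e^\varepsilon))$. For $e^\varepsilon\le\sqrt n$, this is optimal up to an additive constant. Moreover, the inner product is negligibly close to uniform modulo every odd $m$ with $e^\varepsilon m\le n^{1/2-\Omega(1)}$. The same method turns the condenser of Haitner et al. for seed-related leakage into an extractor with these parameters.

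Only the first source has to be strong, and next-bit unpredictability suffices for the second. The first source may also come with side information, from which the second is efficiently sampled. In this more general setting we show that strength cannot be dropped altogether: assuming LWE, there are two next-bit unpredictable sources whose inner product has min-entropy at most $\gamma\log n$, for any constant $\gamma>0$.

# 1 Introduction

A *Santha-Vazirani (SV) source* [SV86] is a sequence of bits, each somewhat unpredictable given its predecessors. The source is *strong* if each bit remains so given all the other bits. McGregor, Mironov, Pitassi, Reingold, Talwar and Vadhan [MMP+10] observed that the transcript of a differentially private two-party protocol leaves uniform inputs distributed as independent strong SV sources. They then proved that the inner product extracts from independent SV sources, and deduced that private protocols cannot estimate it well.

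When privacy holds only against efficient observers, so does unpredictability. This led Haitner, Mazor, Silbak and Tsfadia [HMST22] to the following notion, which we state with side information $T$.

**Definition 1.1 (Computational SV sources, informal).** A random variable $X$ over $\{-1,1\}^n$ is a *strong $\varepsilon$-CSV source given $T$* if for every $i$ and every polynomial-size predictor $\mathsf P$ with outputs in $\{-1,0,1\}$,
$$\Pr[\mathsf P(X_{-i},T)=X_i]\le e^\varepsilon\cdot\Pr[\mathsf P(X_{-i},T)=-X_i]+\operatorname{neg}(n).$$
It is an *$\varepsilon$-CSV source given $T$* if this holds with $X_{<i}$ in place of $X_{-i}$. We omit $T$ when it is empty.

The output $0$ lets the predictor abstain. With unbounded predictors and no additive term, one recovers exactly the information-theoretic notions.

For independent, information-theoretic strong SV sources, [HMST22, Corollary 1.4] gives
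$$\mathrm H_\infty(\langle X,Y\rangle)\ge\log\frac{\sqrt n}{c\,e^{c\varepsilon}\log n},$$
where $\langle x,y\rangle=\sum_ix_iy_i$ and $c$ is a constant. Several results of that paper carry over to computational sources, but the proof of this one does not. It turns a counterexample into a key-agreement protocol, which is a contradiction only for unbounded adversaries. Its authors therefore left the following open, even for efficiently samplable sources.

**Question 1.2 ([HMST22, Section 1.1.2]).** Is the inner product a good condenser for two independent strong CSV sources?

The conclusion asked for is statistical, while the sources may have very little true entropy. For instance, each may be generated from $n^{0.01}$ random bits.

## 1.1 Our Results

### 1.1.1 Extracting from Two Computational Sources

We answer Question 1.2 positively, and obtain extraction as well. Below, $U_m$ is an independent uniform element of $\mathbb Z_m$.

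**Theorem 1.3 (Main result).** Let $X$ be a strong $\varepsilon$-CSV source and let $Y$ be an independent $\varepsilon$-CSV source.

1. For large enough $n$, $\ \mathrm H_\infty(\langle X,Y\rangle)\ge\log\big(\sqrt n/(80e^\varepsilon)\big)$.
2. For every constant $\gamma>0$ and odd $m$ with $e^\varepsilon m\le n^{1/2-\gamma}$, the statistical distance between $(Y,\langle X,Y\rangle\bmod m)$ and $(Y,U_m)$ is negligible.

The theorem uses no hardness assumption beyond the unpredictability of the sources, which need not be samplable. If they are efficiently samplable and $\varepsilon$ is constant, then unpredictability against uniform algorithms suffices for the first item (Remark 4.2). The modulus has to be odd because $\langle x,y\rangle\equiv n\pmod 2$.

Our proof is by reconstruction, so it also handles side information. The second source may even be chosen as a function of this information, by a sampler whose coins are public.

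**Theorem 1.4 (Side information).** Let $X$ be a strong $\varepsilon$-CSV source given $T$, and let $W$ be independent of $(X,T)$. Suppose $Y$ is computed from $(T,W)$ by a polynomial-size circuit and is an $\varepsilon$-CSV source given $T$.

1. For large enough $n$, a polynomial-size circuit that gets $(T,W)$ guesses $\langle X,Y\rangle$ with probability at most $80e^\varepsilon/\sqrt n$.
2. For $m$ as in Theorem 1.3, $(T,W,\langle X,Y\rangle\bmod m)$ and $(T,W,U_m)$ are computationally indistinguishable.

Some restriction on how $Y$ depends on $T$ is needed. As noted in [HMST22], the transcript of a private protocol based on oblivious transfer can leave both inputs unpredictable while nearly determining their inner product.

### 1.1.2 Extracting with Seed-Related Leakage

The technical core of [HMST22] is a seeded condenser that withstands leakage depending on the seed. For $r\in\{-1,1\}^n$, let $r^+$ and $r^-$ be the sets of its positive and negative coordinates. Let $x\cdot y$ be the coordinate-wise product.

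**Theorem 1.5 (Seed-related leakage).** Let the $2n$-bit string $(X,Y)$ be a strong $\varepsilon$-CSV source given $T$, and let $R$ be an independent uniform seed. Then both items of Theorem 1.4 hold with $\langle X\cdot Y,R\rangle$ in place of $\langle X,Y\rangle$, and $(T,R,X_{R^+},Y_{R^-})$ in place of $(T,W)$.

The earlier bound on the guessing probability was $O(e^{c\varepsilon}\log n/\sqrt n)$, proved with $c=10$, and it gave no extraction.

### 1.1.3 Limits on Further Improvement

The dependence on both $n$ and $\varepsilon$ is now optimal.

**Proposition 1.6 (Tightness).** Whenever $1\le e^\varepsilon\le\sqrt n$, there are independent, information-theoretic strong SV sources $X,Y$ with odds at most $e^\varepsilon$ such that:

1. $\langle X,Y\rangle$ takes some value with probability $\Omega(e^\varepsilon/\sqrt n)$.
2. $\langle X\cdot Y,R\rangle$ can be efficiently guessed from $(R,X_{R^+},Y_{R^-})$ with probability $\Omega(e^\varepsilon/\sqrt n)$.

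The extractor theorem of [MMP+10] needs neither source to be strong, and it applies to sources that are independent given side information. One might therefore expect that the word "strong" can be removed from Theorem 1.4. Our last result shows that the theorem would then fail almost completely.

**Theorem 1.7 (Next-bit unpredictability does not suffice).** Assume LWE with polynomial modulus (Assumption 3.6). For all constants $\varepsilon,\gamma>0$, there are an efficiently samplable pair $(X,T)$ and a source $Y$, efficiently sampled from $T$ with fresh coins, such that:

1. $X$ is an $\varepsilon$-CSV source given $T$.
2. Given any value of $T$, the source $Y$ is an information-theoretic SV source with odds at most $e^\varepsilon$.
3. $\mathrm H_\infty(\langle X,Y\rangle)\le\gamma\log n$ for large enough $n$.

In this example $X$ and $Y$ are independent given $T$, but not unconditionally.

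## 1.2 Additional Related Work

**Information-theoretic bounds.** For constant $\varepsilon$, [MMP+10] extract modulo $m=\Theta(\sqrt n/\log n)$. Rao and Yehudayoff [RY22] proved the sharp bound $O(1/\sqrt n)$ on each value of $\langle X,Y\rangle$ when $X,Y$ are independent and uniform on sets whose sizes multiply to at least $2^{1.01n}$. Like us, both works bound the characteristic function of the inner product. Their arguments use the linear entropy of the sources.

**Reconstruction.** Extraction from computationally unpredictable sources with a uniform seed goes back to Goldreich and Levin [GL89]; see also [HLR07]. For integer inner products, reconstruction attacks were given by Dinur and Nissim [DN03] and by Dwork and Yekhanin [DY08], the latter using Parseval's identity. [HMST22] handled answers that are only rarely accurate. In these attacks the queries are uniform or chosen by the attacker. In Theorem 1.4, all that is known about a query is that it is next-bit unpredictable.

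**Two-party privacy.** Haitner, Mazor, Silbak, Tsfadia and Yan [HMS+25] showed that computationally private inner-product protocols with error $O(n^{1/6})$ imply oblivious transfer. Like the key-agreement reduction, this does not rule out any pair of computational sources.

## 1.3 Open Questions

We do not know whether Theorem 1.3 holds for two fully independent sources, without side information, when neither is strong. It is also open whether polynomial security gives negligible error for $m=\sqrt n/\operatorname{polylog}(n)$. Our concrete bound (Theorem 4.1) needs quasi-polynomial security in that range.

## 1.4 Paper Organization

Section 2 outlines the proofs, and Section 3 collects definitions and basic facts. Theorems 1.3 and 1.4 are proved in Section 4, using a reweighting lemma that is proved in Section 5. Section 6 proves Theorem 1.5. The two examples appear in Section 7.

# 2 Our Technique

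Let $Z$ be a guess for $\langle X,Y\rangle$, and let $\iota=\sqrt{-1}$. We want to show that $K(x)=e^{\iota\theta(\langle x,Y\rangle-Z)}$ has small expectation at $x=X$.

We use just one property of the strong source: an efficiently computable nonnegative function that is small on average at $X$ stays small after a few bits of $X$ are flipped. It is useful because flipping $x_i$ simulates multiplication by $Y_i$. Writing $x^{\{i\}}$ for $x$ with its $i$th bit flipped,
$$Y_i\cdot K(x)=\frac{x_i}{\iota\sin2\theta}\Big(\cos2\theta\cdot K(x)-K(x^{\{i\}})\Big).\tag{1}$$

## 2.1 Uniform Seeds

Suppose first that $Y$ is uniform. For a set $S$ of size $k$, let $\chi_S(y)=\prod_{i\in S}y_i$ and $V_S(x)=\mathrm E[\chi_S(Y)K(x)]$. By Parseval's identity, some $V_S$ has typical magnitude at most $\binom nk^{-1/2}$ at $X$. It is efficiently computable, so it is also small near $X$.

Now write $K=\chi_S(Y)\cdot\chi_S(Y)K$, and apply Equation (1) $k$ times to remove one copy of $\chi_S(Y)$. This expresses $\mathrm E[K(x)]$ through the values of $V_S$ at $2^k$ points near $x$. For constant $k$ and $\varepsilon$, the resulting bound is $O\big((\sqrt n\,|\sin2\theta|)^{-k}\big)$.

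Seed-related leakage is handled by replacing Equation (1) with an identity on the four ways of flipping a pair $(x_i,y_i)$. The idea of comparing these four variants is from [HMST22].

## 2.2 Unpredictable Seeds

For a general source $Y$, the functions $\chi_S(Y)$ can be far from orthogonal. We multiply them by weights $w_S\ge1$ so that the vector $(w_S\chi_S(Y))_S$ has a second-moment matrix of small norm. This replaces Parseval's identity. Since the weights are positive, we can normalize them to sum to one and recover $\mathrm E[K(x)]$ exactly.

For a true SV source, suitable weights can be read off its conditional probabilities. For a computational source these probabilities are useless, as most of them may be $0$ or $1$. Instead, we fix a quadratic form and choose the weights greedily, one bit at a time, to keep the form small. If the greedy rule fails, it predicts the next bit of $Y$. The matrix multiplicative weights method [WK06, AK07] then handles all quadratic forms at once.

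## 2.3 The Counterexample

A next-bit unpredictable source can reveal a key late in the string, as in the pseudoentropy generators of [HRV10, VZ12]. Let $T$ be an LWE encryption of the first block of $X$, and let a much shorter second block be a noisy encoding of the key.

By the linearity of Regev's encryption [Reg05], the sampler of $Y$ can compute an encryption of the inner product of the first blocks, modulo some $Q\approx\sqrt n$. It encodes this ciphertext in its own second block. The inner product of the second blocks then performs the decryption, and cancels the first contribution modulo $Q$.

What remains is the encoding noise, of magnitude about $n^{1/4}$. This noise is itself an inner product, so a third block reduces it to about $n^{1/8}$, and so on.

# 3 Preliminaries

## 3.1 Notations

Logarithms are in base $2$, and $\mathrm H_\infty(V)=-\log\max_v\Pr[V=v]$. For $J\subseteq[n]$, the vector $x^J$ is $x$ with the coordinates in $J$ negated. We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order.

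## 3.2 Santha-Vazirani Sources

**Definition 3.1.** A random sign $B$ is *$(\varepsilon,\delta,s)$-unpredictable from $V$* if every circuit $\mathsf P$ of size at most $s$ with outputs in $\{-1,0,1\}$ satisfies
$$\Pr[\mathsf P(V)=B]\le e^\varepsilon\Pr[\mathsf P(V)=-B]+\delta.$$
A source $X$ is *$(\varepsilon,\delta,s)$-SV given $T$* if each $X_i$ is $(\varepsilon,\delta,s)$-unpredictable from $(X_{<i},T)$. It is *strong* if this holds with $X_{-i}$ in place of $X_{<i}$.

An ensemble is *(strong) $\varepsilon$-CSV* if, for every constant $c$, it is (strong) $(\varepsilon,n^{-c},n^c)$-SV for large enough $n$. Here $\varepsilon\ge0$ may depend on $n$.

By averaging, the inequality also holds for circuits with an additional input that is independent of $(B,V)$, whatever its distribution. We refer to such an input as *coins*.

In the next two facts, $\Lambda\ge e^\varepsilon$. The functions take values in a fixed grid, and are computed by circuits (possibly with coins) whose size is at most a small constant times $s$.

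**Fact 3.2 (Weighted predictors).** If $B$ is $(\varepsilon,\delta,s)$-unpredictable from $V$ and $|g|\le H$, then
$$\mathrm E[(g(V)B)_+]\le\Lambda\,\mathrm E[(g(V)B)_-]+H\delta.$$

*Proof.* Consider the predictor that outputs $\operatorname{sign}g(V)$ if $|g(V)|>\tau$, and $0$ otherwise. Integrate its inequality over $\tau\in[0,H]$. ∎

**Fact 3.3 (Flipping bits).** If $X$ is strong $(\varepsilon,\delta,s)$-SV given $T$ and $0\le D\le1$, then for every $J$,
$$\mathrm E[D(X^J,T)]\le\Lambda^{|J|}\big(\mathrm E[D(X,T)]+2|J|\delta\big).$$

*Proof.* Fix $i$ and a sign $b$. Let $g$ be $b$ times the value of $D$ with the $i$th bit set to $-b$. Fact 3.2 gives
$$\mathrm E[D(X^{\{i\}},T)\mathbf 1_{X_i=b}]\le\Lambda\,\mathrm E[D(X,T)\mathbf 1_{X_i=-b}]+\delta.$$
Sum over $b$, and iterate over $i\in J$. ∎

## 3.3 Parameters and Basic Bounds

Throughout Sections 4 to 6, $k$ is an integer with $2\le k\le n$, and $m\ge3$ is odd with $e^\varepsilon m\le\sqrt n$. Let $\mathcal S$ be the family of $k$-subsets of $[n]$, and set
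$$N=\binom nk,\qquad M=n^k,\qquad\Lambda=\lceil e^\varepsilon\rceil,\qquad\delta=M^{-4},\qquad\eta=5\Big(4e^\varepsilon m\sqrt{k/n}\Big)^k.$$
These choices give $n\ge9$ and $\Lambda\le2e^\varepsilon\le\sqrt n$. Hence
$$(n/k)^k\le N\le M,\qquad N\Lambda^{2k}\le M^2,\qquad4kM^3\delta\le1.\tag{2}$$

**Fact 3.4.** Let $\Delta$ be an integer random variable, and let $a\in\{2,4\}$. Suppose that for every $\theta=2\pi j/m$ with $1\le j<m$,
$$\big|\mathrm E[e^{\iota\theta\Delta}]\big|\le\sqrt{2/N}\cdot\big(4\Lambda/|\sin a\theta|\big)^k.$$
Then $\big|m\Pr[\Delta\equiv0\bmod m]-1\big|\le\eta$.

*Proof.* By Fourier inversion, $m\Pr[\Delta\equiv0]-1$ is the sum of these $m-1$ expectations. Multiplication by $2a$ permutes the nonzero residues modulo $m$, so
$$\sum_\theta|\sin a\theta|^{-k}=\sum_{j=1}^{m-1}\big(\sin(\pi j/m)\big)^{-k}\le2\sum_{j\ge1}\Big(\frac m{2j}\Big)^k\le\frac{10}3\Big(\frac m2\Big)^k.$$
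Now use $N\ge(n/k)^k$, $\ \Lambda\le2e^\varepsilon$ and $10\sqrt2/3<5$. ∎

**Fact 3.5 (Golden–Thompson inequality [Gol65, Tho65]).** Real symmetric matrices $G,G'$ satisfy $\operatorname{tr}e^{G+G'}\le\operatorname{tr}(e^Ge^{G'})$.

## 3.4 Learning with Errors

The following assumption [Reg05] is used only for Theorem 1.7.

**Assumption 3.6 (LWE).** For every constant $c$, there are an efficiently computable, polynomially bounded modulus $q=q(\lambda)\ge\lambda^c$ and an efficiently samplable distribution $\mathcal E$ on integers of magnitude at most $q/\lambda^c$, such that the following holds. For every polynomially bounded $h$, the pair $(B,B\sigma+e\bmod q)$ is indistinguishable from uniform by polynomial-size circuits. Here $B\leftarrow\mathbb Z_q^{h\times\lambda}$, $\ \sigma\leftarrow\mathbb Z_q^\lambda$ and $e\leftarrow\mathcal E^h$.

# 4 Extraction from Two Computational Sources

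This section proves the concrete form of our main result.

**Theorem 4.1.** There is a universal constant $c$ for which the following holds, with the parameters of Section 3.3. Let $W$ be independent of $(X,T)$, and let $(Y,Z)=\mathsf{Samp}(T,W)\in\{-1,1\}^n\times\mathbb Z$ for a circuit $\mathsf{Samp}$ of size $s$. Suppose that, given $T$, the source $X$ is strong $(\varepsilon,\delta,(Ms)^c)$-SV and the source $Y$ is $(\varepsilon,\delta,(Ms)^c)$-SV. Then
$$\big|m\cdot\Pr[\langle X,Y\rangle\equiv Z\bmod m]-1\big|\le\eta=5\Big(4e^\varepsilon m\sqrt{k/n}\Big)^k.$$

We first deduce the statements of the introduction.

*Proof of Theorem 1.4.* For the first item, let $Z$ be the guess. We may assume that $\sqrt n/(13e^\varepsilon)\ge3$, since otherwise the claimed bound exceeds $1$. Take $k=2$, and let $m$ be the largest odd integer not exceeding $\sqrt n/(13e^\varepsilon)$. Then $\eta\le160/169$ and $m\ge\sqrt n/(39e^\varepsilon)$. Hence
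$$\Pr[\langle X,Y\rangle=Z]\le2/m\le80e^\varepsilon/\sqrt n.$$

For the second item, let $\mathsf D$ be a distinguisher. Append two uniform residues $z,z'$ to the coins. Set $Z=z$ if $\mathsf D(T,W,z)=1$, and $Z=z'$ otherwise. Then
$$m\Pr[\langle X,Y\rangle\equiv Z]-1=\Pr[\mathsf D(T,W,\langle X,Y\rangle\bmod m)=1]-\Pr[\mathsf D(T,W,U_m)=1].$$
For every constant $k$ and large enough $n$, this is at most $5(4\sqrt k\,n^{-\gamma})^k$ in absolute value. It is therefore negligible. ∎

*Proof of Theorem 1.3.* Apply Theorem 1.4 with empty $T$. For the first item, take $W=Y$ and guess the most likely value.

For the second item, let $W$ consist of $Y$ and an $m$-bit table marking the residues whose probability given $Y$ exceeds $1/m$. This $W$ is independent of $X$. The distinguisher that looks up its challenge in the table is efficient, and its advantage equals the statistical distance. ∎

**Remark 4.2 (Uniform predictors).** Suppose that $X,Y$ are independent and efficiently samplable, that $\varepsilon$ and $k$ are constant, and that $Z$ is a fixed value. Every predictor in the proof below is then a uniform algorithm with $O(\log n)$ bits of advice. The advice specifies $Z$, $\theta$, a constant number of indices, a sign and a threshold. A uniform predictor can test all advice strings on samples that it draws itself, and use the best one. So in this case the first item of Theorem 1.3 needs unpredictability only against uniform algorithms.

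## 4.1 Proving Theorem 4.1

Call a function *efficient* if it has circuits of size $\operatorname{poly}(M,s)$, for a universal polynomial. The constant $c$ is chosen so that Facts 3.2 and 3.3 apply to all such functions below.

Let $L=M^3$. Let $W^1,\dots,W^L$ be independent copies of $W$, independent of $(X,T)$, and put $(Y^\ell,Z^\ell)=\mathsf{Samp}(T,W^\ell)$. The unpredictability of $Y$ is used only through the following lemma, which is proved in Section 5.

**Lemma 4.3 (Reweighting).** Integer weights $w^\ell_S\in[1,\Lambda^k]$, for $\ell\in[L]$ and $S\in\mathcal S$, can be efficiently computed from $Y^1,\dots,Y^L$ so that the following holds. For $u^\ell=(w^\ell_S\,\chi_S(Y^\ell))_{S\in\mathcal S}$ and $\Gamma=\frac1L\sum_\ell u^\ell(u^\ell)^{\top}$,
$$\mathrm E\|\Gamma\|\le7\Lambda^k.$$

*Proof of Theorem 4.1.* Fix $\theta=2\pi j/m$ with $1\le j<m$. Let $\omega^\ell=\sum_Sw^\ell_S$, and note that $\omega^\ell\ge N$. Define
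$$K_\ell(x)=e^{\iota\theta(\langle x,Y^\ell\rangle-Z^\ell)},\qquad F(x)=\frac1L\sum_\ell K_\ell(x),\qquad V_S(x)=\frac1L\sum_\ell\frac{u^\ell_S}{\omega^\ell}K_\ell(x).$$
Each triple $(X,Y^\ell,Z^\ell)$ is distributed as $(X,Y,Z)$. So $\mathrm E[F(X)]=\mathrm E[e^{\iota\theta(\langle X,Y\rangle-Z)}]$, and we bound this quantity in three steps.

**The functions $V_S$ are small.** The vector $(V_S(x))_S$ equals $Uz/L$, where $U$ has columns $u^\ell$ and $z_\ell=K_\ell(x)/\omega^\ell$. We have $\|U\|^2=L\|\Gamma\|$ and $\|z\|^2\le L/N^2$. Thus $\sum_S|V_S(x)|^2\le\|\Gamma\|/N^2$ for every $x$, and Lemma 4.3 gives
$$\sum_S\mathrm E|V_S(X)|^2\le7\Lambda^k/N^2.\tag{3}$$

**They stay small after flips.** The number $|V_S(x)|^2$ lies in $[0,1]$. It can be efficiently approximated to within $\delta$ from $x$, $T$ and the coins $W^1,\dots,W^L$. Apply Fact 3.3 to the approximation, and use $2k+2\le4k$. For every $J\subseteq S$ we get
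$$\mathrm E|V_S(X^J)|^2\le\Lambda^{|J|}\big(\mathrm E|V_S(X)|^2+4k\delta\big).\tag{4}$$

**They determine $F$.** Flipping $x_i$ multiplies $K_\ell(x)$ by
$$e^{-2\iota\theta x_iY^\ell_i}=\cos2\theta-\iota x_iY^\ell_i\sin2\theta.$$
Therefore
$$\sum_{J\subseteq S}(-1)^{|J|}(\cos2\theta)^{k-|J|}K_\ell(x^J)=K_\ell(x)\prod_{i\in S}\big(\iota x_iY_i^\ell\sin2\theta\big).$$
Multiply by $\chi_S(x)u^\ell_S/\omega^\ell$, sum over $S$, and average over $\ell$. Since $\sum_Su^\ell_S\chi_S(Y^\ell)=\omega^\ell$, this yields
$$\sum_{S\in\mathcal S}\chi_S(x)\sum_{J\subseteq S}(-1)^{|J|}(\cos2\theta)^{k-|J|}V_S(x^J)=(\iota\sin2\theta)^kF(x).\tag{5}$$

Combining Equations (3) to (5) with the Cauchy–Schwarz inequality,
$$\begin{aligned}|\sin2\theta|^k\,\mathrm E|F(X)|&\le(1+\sqrt\Lambda)^k\sum_S\big(\mathrm E|V_S(X)|^2+4k\delta\big)^{1/2}\\&\le(2\sqrt\Lambda)^k\sqrt N\,\big(7\Lambda^k/N^2+4kN\delta\big)^{1/2}\\&\le(2\Lambda)^k\sqrt{8/N}.\end{aligned}$$
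The last step uses $4kN\delta\le1/N^2$, which follows from Equation (2). The final expression is at most $(4\Lambda)^k\sqrt{2/N}$, so Fact 3.4 with $a=2$ completes the proof. ∎

# 5 Reweighting a Next-Bit Unpredictable Source

This section proves Lemma 4.3. The main step handles a single quadratic form. Call a matrix $A\in\mathbb R^{\mathcal S\times\mathcal S}$ a *test* if it is positive semidefinite, has trace at most $2$, and has entries that are multiples of $1/(2N^2)$.

**Lemma 5.1.** There is an efficient algorithm $\mathsf{Balance}$ that maps a test $A$ and a string $y\in\{-1,1\}^n$ to a vector $(w_S\chi_S(y))_{S\in\mathcal S}$, with integers $w_S\in[1,\Lambda^k]$, and has the following property. If $A$ is efficiently computed from $T$ and from coins independent of $(Y,T)$, then $u=\mathsf{Balance}(A,Y)$ satisfies
$$\mathrm E[u^\top Au]\le3\Lambda^k.$$

Before proving this lemma, we derive Lemma 4.3 from it by the standard matrix multiplicative weights argument.

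## 5.1 Proving Lemma 4.3

Start with $G_0=0$. For $\ell=1,\dots,L$, compute a test $A_\ell\succeq e^{G_{\ell-1}}/\operatorname{tr}e^{G_{\ell-1}}$, and set
$$u^\ell=\mathsf{Balance}(A_\ell,Y^\ell),\qquad G_\ell=G_{\ell-1}+u^\ell(u^\ell)^\top/M^2.$$
By Equation (2), each increment $G_\ell-G_{\ell-1}$ lies between $0$ and the identity matrix $\mathrm{Id}$.

To compute $A_\ell$, approximate the normalized exponential by a symmetric matrix on the required grid, with error at most $1/(2N^2)$ in each entry. The error has norm at most $1/(2N)$, so adding $\mathrm{Id}/(2N)$ gives a suitable test. Since $\|G_{\ell-1}\|\le L$, the Taylor series provides the approximation in time $\operatorname{poly}(M)$.

For $0\preceq G'\preceq\mathrm{Id}$ we have $e^{G'}\preceq\mathrm{Id}+2G'$. Fact 3.5 therefore gives
$$\operatorname{tr}e^{G_\ell}\le\operatorname{tr}e^{G_{\ell-1}}\cdot\big(1+2(u^\ell)^\top A_\ell u^\ell/M^2\big).$$
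Taking logarithms and summing,
$$\|G_L\|\le\ln\operatorname{tr}e^{G_L}\le\ln N+\frac2{M^2}\sum_\ell(u^\ell)^\top A_\ell u^\ell.$$
The test $A_\ell$ is an efficient function of $T$ and $W^1,\dots,W^{\ell-1}$, so Lemma 5.1 applies to each term. Since $\Gamma=M^2G_L/L$, we conclude that
$$\mathrm E\|\Gamma\|\le(\ln N)/M+6\Lambda^k\le7\Lambda^k.\qquad∎$$

## 5.2 Proving Lemma 5.1

The algorithm builds a vector $v_I\in\mathbb Z^{\mathcal S}$ for every $I\subseteq[n]$ of size at most $k$, starting with the largest sets. We set $\min\emptyset=n+1$.

> **Algorithm 5.2 ($\mathsf{Balance}$).**
>
> Input: a test $A$ and $y\in\{-1,1\}^n$.
>
> Operation:
>
> 1. For each $I$ of size $k$, let $v_I$ be the standard basis vector indexed by $I$.
> 2. For $j=k-1,\dots,0$ and each $I$ of size $j$, start with $p=0$. For $i=1,\dots,\min I-1$:
>    - Let $v=v_{I\cup\{i\}}$, $\ a=2p^\top Av$, $\ b=v^\top Av$ and $h=(|a|-(\Lambda-1)b)_+$.
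>    - Let $\mu=\Lambda$ if $h>0$ and $y_i=-\operatorname{sign}a$. Otherwise let $\mu=1$.
>    - Replace $p$ by $p+\mu y_iv$.
>
>    Let $v_I$ be the final value of $p$.
> 3. Output $v_\emptyset$.

**The form of the output.** By induction, $v_I$ is supported on the sets $S$ whose $|I|$ largest elements form $I$. Its entry at such an $S$ is $\chi_{S\setminus I}(y)$ times a product of $k-|I|$ factors from $\{1,\Lambda\}$. So the output has the required form.

By Equation (2), every vector in the computation has length at most $M$. As $\|A\|\le2$, it follows that $h\le|a|\le4M^2$.

**One step.** Also by induction, $v_I$ depends only on $A$ and $y_{<\min I}$. Hence in step $(I,i)$, the number $g=h\cdot\operatorname{sign}a$ is an efficient function of $A$ and $y_{<i}$.

This step increases $p^\top Ap$ by $\mu y_ia+\mu^2b$. We claim that
$$\mu y_ia+\mu^2b\le\Lambda b+(gy_i)_+-\Lambda(gy_i)_-.\tag{6}$$
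There are three cases.

- If $h=0$, the left side is at most $|a|+b\le\Lambda b$.
- If $h>0$ and $y_i=\operatorname{sign}a$, it equals $|a|+b=\Lambda b+h$.
- If $h>0$ and $y_i=-\operatorname{sign}a$, it equals $-\Lambda|a|+\Lambda^2b=\Lambda b-\Lambda h$.

Now take $y=Y$. By Fact 3.2 and Equation (6), the expected increase in step $(I,i)$ is at most $\Lambda\,\mathrm E[b]+4M^2\delta$.

**Summing the steps.** Let $\tau_j=\sum_{|I|=j}\mathrm E[v_I^\top Av_I]$. The steps $(I,i)$ with $|I|=j$ correspond bijectively to the sets $I\cup\{i\}$ of size $j+1$, of which there are at most $M$. Thus
$$\tau_j\le\Lambda\tau_{j+1}+4M^3\delta.$$
Since $\tau_k=\mathrm E[\operatorname{tr}A]\le2$, Equation (2) gives $\tau_0\le\Lambda^k(2+4kM^3\delta)\le3\Lambda^k$. ∎

# 6 Extraction with Seed-Related Leakage

Theorem 1.5 follows from the next statement by the same argument that derived Theorem 1.4 from Theorem 4.1.

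**Theorem 6.1.** There is a universal constant $c$ for which the following holds, with the parameters of Section 3.3. Let $(X,Y)\in\{-1,1\}^{2n}$ be strong $(\varepsilon,\delta,(Ms)^c)$-SV given $T$, and let $R$ be independent and uniform over $\{-1,1\}^n$. Then every circuit $f$ of size $s$, possibly with coins, satisfies
$$\big|m\cdot\Pr[\langle X\cdot Y,R\rangle\equiv f(T,R,X_{R^+},Y_{R^-})\bmod m]-1\big|\le\eta.$$

For $k=2$ the theorem needs $\delta=n^{-8}$. The reduction of [HMST22] tolerates a larger additive term, but the difference does not matter for CSV sources.

Fix the coins of $f$, and fix $\theta=2\pi j/m$ with $1\le j<m$. Suppressing the side information $t$ from the notation, let
$$G_{x,y}(r)=\exp\Big(\iota\theta\big(\langle x\cdot y,r\rangle-f(t,r,x_{r^+},y_{r^-})\big)\Big).$$

**Claim 6.2.** For all $x,y$ and $S\in\mathcal S$, there are coefficients with $|c_{J,J'}|\le|\sin4\theta|^{-k}$ such that for every $r$,
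$$G_{x,y}(r)=\chi_S(r)\sum_{J,J'\subseteq S}c_{J,J'}\,G_{x^J,y^{J'}}(r).$$

*Proof of Theorem 6.1.* Let $V_S(x,y)=\mathrm E_r[\chi_S(r)G_{x,y}(r)]$. By Parseval's identity, some $S\in\mathcal S$ has $\mathrm E|V_S(X,Y)|^2\le1/N$. Fix such an $S$.

Average $\chi_S(r)G_{x,y}(r)$ over $2/\delta$ random seeds, and take the squared modulus. The result lies in $[0,1]$, and its expectation is within $\delta/2$ of $|V_S(x,y)|^2$. It can be efficiently computed to within $\delta/2$. So for $J,J'\subseteq S$, Fact 3.3 gives
$$\mathrm E|V_S(X^J,Y^{J'})|^2\le\Lambda^{|J|+|J'|}\big(1/N+(4k+2)\delta\big)\le\Lambda^{|J|+|J'|}\cdot2/N.$$
Averaging Claim 6.2 over $r$, we obtain
$$\big|\mathrm E[G_{X,Y}(R)]\big|\le\frac{(1+\sqrt\Lambda)^{2k}}{|\sin4\theta|^k}\sqrt{2/N}\le\Big(\frac{4\Lambda}{|\sin4\theta|}\Big)^k\sqrt{2/N}.$$
The theorem follows from Fact 3.4 with $a=4$. ∎

## 6.1 Proving Claim 6.2

For $i\in S$, let $\zeta_i=e^{2\iota\theta x_iy_i}$ and $\kappa_i=2/(\zeta_i^2-\zeta_i^{-2})$. Then $|\kappa_i|=1/|\sin4\theta|$. Define
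$$c_i(0,0)=\kappa_i\frac{\zeta_i^2+\zeta_i^{-2}}2,\qquad c_i(0,1)=-\kappa_i\zeta_i^{-1},\qquad c_i(1,0)=-\kappa_i\zeta_i,\qquad c_i(1,1)=\kappa_i.$$
Let $\alpha,\beta\in\{0,1\}^S$ be the indicator vectors of $J$ and $J'$, and set $c_{J,J'}=\prod_ic_i(\alpha_i,\beta_i)$. These coefficients satisfy the stated bound.

Flipping exactly one of $x_i,y_i$ multiplies $e^{\iota\theta\langle x\cdot y,r\rangle}$ by $\zeta_i^{-r_i}$, and flipping both has no effect. So, with $d_i(a,b)=r_i\,c_i(a,b)\,\zeta_i^{-r_i(a\oplus b)}$, the right side of the claim equals
$$e^{\iota\theta\langle x\cdot y,r\rangle}\sum_{\alpha,\beta}e^{-\iota\theta f(t,\,r,\,(x^J)_{r^+},\,(y^{J'})_{r^-})}\prod_{i\in S}d_i(\alpha_i,\beta_i).$$

If $r_i=1$, the input of $f$ does not depend on $\beta_i$, and
$$d_i(0,0)+d_i(0,1)=1,\qquad d_i(1,0)+d_i(1,1)=0.$$
If $r_i=-1$, the input of $f$ does not depend on $\alpha_i$, and
$$d_i(0,0)+d_i(1,0)=1,\qquad d_i(0,1)+d_i(1,1)=0.$$
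Sum first over the flips that $f$ does not see. Only the term in which $f$ sees no flip survives, and its coefficient is $1$. This term is $G_{x,y}(r)$. ∎

# 7 Limits on Further Improvement

## 7.1 Proving Proposition 1.6

For $\varepsilon\le2$, take uniform sources. Both inner products are then sums of $n$ uniform signs, and take some value with probability $\Omega(1/\sqrt n)$.

For $\varepsilon>2$, let $w=\lceil2e^{-\varepsilon}n\rceil$ and $p=w/n$. Then $2e^{-\varepsilon}\le p\le3e^{-\varepsilon}\le1/2$. Draw $\mathcal A\subseteq[n]$ with probability proportional to
$$p^{|\mathcal A|}(1-p)^{n-|\mathcal A|}\cdot2^{-\left||\mathcal A|-w\right|},$$
and let $\mathcal B$ be an independent copy. Let $X$ equal $-1$ exactly on $\mathcal A$, and let $Y$ equal $-1$ exactly on $\mathcal B$. Adding an element to a set multiplies its probability by a factor in $[p/2,2]\subseteq[e^{-\varepsilon},e^\varepsilon]$. So both sources are strong SV sources with odds at most $e^\varepsilon$.

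The mode of the binomial distribution with parameters $(n,p)$ is $w$. Hence $\Pr[|\mathcal A|=w]\ge1/\sum_{j\in\mathbb Z}2^{-|j|}=1/3$. Condition on the event $|\mathcal A|=|\mathcal B|=w$, which has probability at least $1/9$. Then
$$\langle X,Y\rangle=n-4w+4|\mathcal A\cap\mathcal B|,$$
$$\langle X\cdot Y,R\rangle=\sum_iR_i-4|\mathcal A\cap R^+|+4|\mathcal B\cap R^-|+4\sum_{i\in\mathcal A\cap\mathcal B}R_i.$$
In the second equation, all terms but the last are determined by $(R,X_{R^+},Y_{R^-})$.

Under the conditioning, $|\mathcal A\cap\mathcal B|$ is hypergeometric with mean $w^2/n$. Both it and $\sum_{i\in\mathcal A\cap\mathcal B}R_i$ have variance at most $w^2/n\le9e^{-2\varepsilon}n$. Since $e^{-\varepsilon}\sqrt n\ge1$, Chebyshev's inequality shows that each of them takes some fixed value with probability $\Omega(e^\varepsilon/\sqrt n)$. ∎

## 7.2 Proving Theorem 1.7

We may assume that $\gamma\le1/2$. Fix an integer $b\ge2$ with $(b+1)/(b-1)\le e^\varepsilon$, and an integer $r\ge2$ with $2^{-r-1}\le\gamma/3$. Let $\lambda=\lceil n^{\gamma/(3(r+1))}\rceil$. Use Assumption 3.6 with a constant $c$ for which $\lambda^c\ge n^3$. Then $q\ge n^3$, and the errors have magnitude at most $q/n^3$.

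Set $d=\lambda\lceil\log q\rceil+1$ and $D=2(r+1)b^2d$, and define
$$Q_j=D\big\lceil n^{2^{-j}}\big\rceil\quad(1\le j\le r+1),\qquad n_j=b^2dQ_j\quad(1\le j\le r),\qquad n_0=n-\sum_{j\ge1}n_j.$$
We have $\sum_{j\ge1}n_j=O(d^2\sqrt n)=o(n)$, so $n_0>0$ for large $n$. Since $\lceil z^2\rceil\le\lceil z\rceil^2$,
$$Q_{j+1}^2\ge2(r+1)n_j\qquad\text{for }0\le j\le r.\tag{7}$$

For $z\in[0,1]^d$, let $\mathsf{Enc}_j(z)$ be a string of $n_j$ independent signs, arranged in $d$ groups of $b^2Q_j$ signs each. The signs in group $l$ have expectation $z_l/b$. (We ignore the exponentially small error of sampling such signs with fair coins.)

> **Algorithm 7.1 (Sampling $X$ and $T$).**
>
> Operation:
>
> 1. Draw $x^0\leftarrow\{-1,1\}^{n_0}$, and let $u^0=x^0$.
> 2. For $j=1,\dots,r$:
>    - Draw a key $\sigma^j\leftarrow\mathbb Z_q^\lambda$. Let $a^j\in\{0,1\}^d$ be its binary digits, followed by a $1$.
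>    - Draw a uniform matrix $B^j$ and an error vector $e^j$. Let $t^j=B^j\sigma^j+e^j+\lfloor q\,u^{j-1}/Q_j\rfloor\bmod q$.
>    - Draw $x^j\leftarrow\mathsf{Enc}_j(a^j)$, and let $u^j=(x^j,a^j)$.
> 3. Output $X=(x^0,\dots,x^r)$ and $T=(B^j,t^j)_{j\in[r]}$.

> **Algorithm 7.2 (Sampling $Y$).**
>
> Input: $T$.
>
> Operation:
>
> 1. Draw $y^0\leftarrow\{-1,1\}^{n_0}$, and let $v^0=y^0$.
> 2. For $j=1,\dots,r$:
>    - Modulo $q$, the map $\sigma\mapsto\langle B^j\sigma-t^j,v^{j-1}\rangle$ is affine in the binary digits of $\sigma$. Let $g^j\in\{0,\dots,q-1\}^d$ list its coefficients, with the constant term last.
>    - Let $\beta^j=\lfloor Q_jg^j/q\rfloor$.
>    - Draw $y^j\leftarrow\mathsf{Enc}_j(\beta^j/Q_j)$, and let $v^j=(y^j,-\beta^j)$.
> 3. Output $Y=(y^0,\dots,y^r)$.

Both algorithms run in polynomial time. Given $T$ and the preceding bits, every bit of $Y$ has expectation in $[0,1/b]$. This proves the second item of the theorem. The next two claims prove the other items.

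**Claim 7.3.** $X$ is an $\varepsilon$-CSV source given $T$.

*Proof.* For a bit in block $j$, the prediction experiment involves only $(x^0,\dots,x^j,T)$. Replace $t^r,t^{r-1},\dots,t^{j+1}$ by uniform vectors, one at a time and in this order.

When $t^h$ is replaced, the key $\sigma^h$ affects nothing else in the experiment. Indeed, $x^h$ is not part of the experiment, and $t^{h+1}$, if it exists, is already uniform. So each replacement is indistinguishable by Assumption 3.6.

After the replacements, $T$ no longer depends on the coins used to draw $x^j$. Conditioned on the keys, on $T$ and on the preceding bits, the target bit then has expectation $0$ or $1/b$. Its odds are thus at most $e^\varepsilon$ against any predictor. Undoing the replacements adds a negligible term. ∎

**Claim 7.4.** With probability at least $1/2$, $\ \langle X,Y\rangle$ lies in a fixed set of size $n^{2\gamma/3}\operatorname{polylog}(n)$.

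*Proof.* Let $E_j=\langle u^j,v^j\rangle$. Thus $E_0=\langle x^0,y^0\rangle$, and $E_j=\langle x^j,y^j\rangle-\langle a^j,\beta^j\rangle$ for $j\ge1$. Regrouping the terms,
$$\langle X,Y\rangle=\sum_{j=1}^rC_j+E_r,\qquad\text{where }C_j=E_{j-1}+\langle a^j,\beta^j\rangle.\tag{8}$$

**Each $E_j$ is small.** Let $j\ge1$. The pair $(a^j,\beta^j)$ does not depend on the coins used to draw $x^j$ and $y^j$. Given this pair, $\langle x^j,y^j\rangle$ is a sum of $n_j$ independent signs, with expectation
$$\sum_{l=1}^d b^2Q_j\cdot\frac{a^j_l}b\cdot\frac{\beta^j_l}{bQ_j}=\langle a^j,\beta^j\rangle.$$
Hence $\mathrm E[E_j^2]\le n_j$, and this also holds for $j=0$. By Equation (7), Chebyshev's inequality and a union bound, with probability at least $1/2$,
$$|E_j|\le Q_{j+1}\qquad\text{for all }0\le j\le r.\tag{9}$$

**Each $C_j$ is nearly a multiple of $Q_j$.** Write
$$e^j+\lfloor qu^{j-1}/Q_j\rfloor=qu^{j-1}/Q_j+e',$$
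so that $\|e'\|_\infty\le2q/n^3$. By the definitions of $g^j$ and $t^j$,
$$\langle a^j,g^j\rangle+\frac q{Q_j}E_{j-1}+\langle e',v^{j-1}\rangle\in q\mathbb Z.$$
Multiply by $Q_j/q$. For large $n$ we have $Q_j\le n$ and $\|v^{j-1}\|_1\le2n$, so the last term becomes at most $1$ in absolute value. Rounding $Q_jg^j/q$ down to $\beta^j$ changes the first term by at most $d$. Hence $C_j$ is within $d+1$ of a multiple of $Q_j$.

**Counting the values.** Assume Equation (9). Then $-Q_j\le C_j\le(d+1)Q_j$. Since $d+1<Q_j$, the nearby multiple of $Q_j$ is one of $d+3$ fixed numbers. By Equation (8), $\langle X,Y\rangle$ therefore lies in a fixed set of size at most
$$(d+3)^r\big(2r(d+1)+2Q_{r+1}+1\big)=O\big(d^{r+1}n^{\gamma/3}\big)\le n^{2\gamma/3}\operatorname{polylog}(n).\qquad∎$$

By Claim 7.4, for large enough $n$ some value of $\langle X,Y\rangle$ has probability at least $n^{-\gamma}$. This completes the proof of Theorem 1.7.

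# References

- **[AK07]** S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC 2007.
- **[DN03]** I. Dinur and K. Nissim. Revealing information while preserving privacy. PODS 2003.
- **[DY08]** C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO 2008.
- **[GL89]** O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. STOC 1989.
- **[Gol65]** S. Golden. Lower bounds for the Helmholtz function. Physical Review, 1965.
- **[HLR07]** C.-Y. Hsiao, C.-J. Lu and L. Reyzin. Conditional computational entropy, or toward separating pseudoentropy from compressibility. EUROCRYPT 2007.
- **[HMST22]** I. Haitner, N. Mazor, J. Silbak and E. Tsfadia. On the complexity of two-party differential privacy. STOC 2022. arXiv:2108.07664.
- **[HMS+25]** I. Haitner, N. Mazor, J. Silbak, E. Tsfadia and C. Yan. Computationally differentially private inner-product protocols imply oblivious transfer. CRYPTO 2025. arXiv:2502.15629.
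- **[HRV10]** I. Haitner, O. Reingold and S. Vadhan. Efficiency improvements in constructing pseudorandom generators from one-way functions. STOC 2010.
- **[MMP+10]** A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan. The limits of two-party differential privacy. FOCS 2010. Revised version: ECCC TR11-106.
- **[Reg05]** O. Regev. On lattices, learning with errors, random linear codes, and cryptography. STOC 2005.
- **[RY22]** A. Rao and A. Yehudayoff. Anti-concentration and the exact gap-Hamming problem. arXiv:2201.01374, 2022.
- **[SV86]** M. Santha and U. Vazirani. Generating quasi-random sequences from semi-random sources. Journal of Computer and System Sciences, 1986.
- **[Tho65]** C. Thompson. Inequality with applications in statistical mechanics. Journal of Mathematical Physics, 1965.
- **[VZ12]** S. Vadhan and C. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. STOC 2012.
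- **[WK06]** M. Warmuth and D. Kuzmin. Online variance minimization. COLT 2006.
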